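# A Short Proof of the Benign Overfitting Bounds for Ridge Regression in Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsigler, Chamon, Frei and Bartlett (2025) bounded the accuracy of ridge regression on a mixture of two anisotropic clusters with randomly flipped labels. We give a short, self-contained proof of their main lower bound. It has three ingredients: a $2\times2$ linear system for the solution, one trial vector that controls the terms involving the covariates, and one tail inequality that controls the terms involving the labels. The proof covers negative regularization and extends the theorem from a small flipping probability to any probability bounded away from $1/2$ from below. The same setup gives their matching upper bound, without its independence and symmetry assumptions.

## 1 Introduction

A linear predictor can fit noisy data exactly and still predict well. In regression, this *benign overfitting* occurs when the covariance has a few large directions and a tail of high effective rank (Bartlett et al., 2020; Tsigler and Bartlett, 2023). Tsigler et al. (2025) established a counterpart for binary classification, with a proof that runs through seven appendices. The purpose of this paper is to reach the same conclusion by a direct argument.

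### 1.1 Binary classification problem setting

Fix $\mu\in\mathbb R^p$ and a nonzero matrix $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p\ge0$. The data matrix is
$$X:=y\mu^\top+Q,\qquad Q:=Z\Sigma^{1/2},$$
where $Z\in\mathbb R^{n\times p}$ has i.i.d. centered isotropic rows and $y$ is uniform on $\{-1,1\}^n$. The observed labels are $\hat y_i:=(1-2\beta_i)y_i$, where the $\beta_i$ are i.i.d. Bernoulli$(\eta)$. The objects $Z$, $y$ and $\beta$ are independent. For $\lambda\in\mathbb R$, put
$$w_{\rm ridge}:=X^\top(XX^\top+\lambda I_n)^{-1}\hat y.$$
We study the ratio $\mu^\top w_{\rm ridge}/\|w_{\rm ridge}\|_\Sigma$, where $\|w\|_\Sigma:=\|\Sigma^{1/2}w\|$. For Gaussian clusters, the error on a clean test point is the standard normal tail at this ratio.

### 1.2 First result: a short proof of the lower bound

Theorem 1 contains the "Main lower bound" of Tsigler et al. (2025, Section 4.1), with the same assumptions on the covariates, the same range of parameters and the same probability. The only outside fact in its proof is a textbook bound on the moment generating function of a sub-Gaussian variable.

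### 1.3 Second result: the upper bound under fewer assumptions

For clean labels, Tsigler et al. (2025, Section 4.2) prove a matching upper bound when the tail of $Q$ is symmetric and independent of its leading columns. Theorem 2 removes both conditions. The proof of Theorem 1 does not depend on it.

### 1.4 Related work

The split of the covariance into a head and a tail comes from Bartlett et al. (2020), and the form of the assumptions comes from Tsigler and Bartlett (2023). The latter paper and Lecué and Shang (2022) treat the head of the regression solution as a ridge estimator regularized by the tail. That viewpoint underlies our Lemma 5. Barzilai and Shamir (2026) and Adamczak et al. (2026) use such splits for regression with other norms.

In classification, Chatterji and Long (2021), Cao et al. (2021) and Wang and Thrampoulidis (2022) work mostly with data whose entire covariance has high effective rank. Hashimoto et al. (2025) allow every $\eta<1/2$ for the maximum margin classifier, assuming that the rows of $Q$ are nearly orthogonal. These results do not cover the general spiked covariances of Theorem 1. The only earlier proof we know in that generality is the original one, which we compare with ours in Section 5.

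### 1.5 Structure of the paper

Sections 2 and 3 state the assumptions and results. Section 4 sets up the proof, and Section 5 explains what it replaces. Appendices A–D prove the lower bound, and Appendix E proves the upper bound.

### 1.6 Additional notation

Fix $k\in\{0,\dots,p-1\}$. The subscript $H$ (head) selects the first $k$ coordinates, columns or diagonal entries, and $T$ (tail) selects the rest. Head terms vanish when $k=0$. For a block of a vector, $\|\cdot\|_\Sigma$ uses the corresponding block of $\Sigma$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A nonzero number divided by zero is read as $\pm\infty$.

## 2 Assumptions on the data

Put
$$\Lambda:=\lambda+\sum_{i>k}\lambda_i,\qquad A_k:=\lambda I_n+Q_TQ_T^\top,\qquad A:=\lambda I_n+QQ^\top=A_k+Q_HQ_H^\top.$$
Let $\mathscr A_k(L)$ be the event that $L^{-1}\Lambda I_n\preceq A_k\preceq L\Lambda I_n$. Let $\mathscr B_k(c_B)$ be the event that

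- **(B1)** $c_B^{-1}nI_k\preceq Z_H^\top Z_H\preceq c_BnI_k$;
- **(B2)** $\|Q_T\mu_T\|^2\le c_Bn\|\mu_T\|_\Sigma^2$;
- **(B3)** $\|Z_T\Sigma_T\|_F^2\le c_Bn\sum_{i>k}\lambda_i^2$;
- **(B4)** $\|Z_T\Sigma_T\|^2\le c_B\big(n\lambda_{k+1}^2+\sum_{i>k}\lambda_i^2\big)$.

These are the events of Tsigler et al. (2025). Their additional condition $\operatorname{tr}(Z_H^\top Z_H)\le c_Bnk$ follows from (B1).

## 3 Main results

Let $D$ be the diagonal matrix with blocks $D_H:=(\Sigma_H+\frac\Lambda nI_k)^{-1}$ and $D_T:=\frac n\Lambda I_{p-k}$. Define
$$N:=\mu^\top D\mu,\qquad \Diamond:=\frac{\|D\mu\|_\Sigma}{\sqrt n},\qquad V:=\frac{\|D\Sigma\|_F^2}{n},$$
$$\Delta V:=\Big(\frac1n\wedge\frac{n\lambda_1^2}{\Lambda^2}\Big)+\frac{n\lambda_{k+1}^2+\sum_{i>k}\lambda_i^2}{\Lambda^2},\qquad \sigma_\eta:=\Big(\ln\frac{3+\eta^{-1}}2\Big)^{-1/2},$$
with $\sigma_0:=0$. Since $(\frac\Lambda n\Sigma_H^{-1}+I_k)^{-1}=D_H\Sigma_H$, these are exactly the quantities with the same names in Tsigler et al. (2025).

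### 3.1 Lower bound

**Theorem 1 (Main lower bound).** *Given $c_B>0$, $L>1$ and $\eta_0<1/2$, there is $c=c(c_B,L,\eta_0)$ with the following property. Suppose that*
$$\eta\le\eta_0,\qquad k<n/c,\qquad \Lambda>(cn\lambda_{k+1})\vee\sqrt{n\textstyle\sum_{i>k}\lambda_i^2}.$$
*Fix any $Z$ in $\mathscr A_k(L)\cap\mathscr B_k(c_B)$ and any $t\in(0,\sqrt n/c)$. With probability at least $1-ce^{-t^2/2}$ over $(y,\hat y)$, the vector $w_{\rm ridge}$ is well defined and some scalar $S>0$ satisfies*
$$S\mu^\top w_{\rm ridge}\ge c^{-1}N-ct\Diamond,\tag{1}$$
$$S\|w_{\rm ridge}\|_\Sigma\le c\Big([1+N\sigma_\eta]\sqrt{V+t^2\Delta V}+\sqrt n\,\Diamond\Big).\tag{2}$$
*In particular, if $N>2c^2t\Diamond$, then on this event*
$$\frac{\mu^\top w_{\rm ridge}}{\|w_{\rm ridge}\|_\Sigma}\ge\frac1{2c^2}\,\frac N{[1+N\sigma_\eta]\sqrt{V+t^2\Delta V}+\sqrt n\,\Diamond}.$$

The original theorem assumes $\eta<1/c$. It follows by taking $\eta_0=1/4$ and $c\ge4$.

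### 3.2 Upper bound

A random vector $z$ is *$\sigma_x$-sub-Gaussian* if $\mathbb E\exp((u^\top z)^2/\sigma_x^2)\le2$ for every unit vector $u$.

**Theorem 2 (Main upper bound).** *Let $\eta=0$, let the rows of $Z$ be $\sigma_x$-sub-Gaussian, and let $L>1$. There is $c=c(\sigma_x,L)$ with the following property. Suppose that*
$$k<n/c,\qquad \Lambda>c\Big(n\lambda_{k+1}\vee\sqrt{n\textstyle\sum_{i>k}\lambda_i^2}\Big),$$
*and put $q:=(\mathbb P(\mathscr A_k(L))-ce^{-n/c})\vee0$.*

1. *If $N<\Diamond/c$, then $\mu^\top w_{\rm ridge}<0$ with probability at least $q/48$.*
2. *For every $\mu$, with probability at least $q/48$,*
$$\frac{\mu^\top w_{\rm ridge}}{\|w_{\rm ridge}\|_\Sigma}\le\frac{cN}{\sqrt{V+n\Diamond^2}}.$$

## 4 Proof outline and normalization of the main quantities

We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to positive constants. These constants, and those called $C$, depend only on $(c_B,L,\eta_0)$, or on $(\sigma_x,L)$ in Appendix E. They never depend on $c$, which is chosen last and sufficiently large.

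Replacing $(\mu,\Sigma,\lambda)$ by $(r\mu,r^2\Sigma,r^2\lambda)$, with $r>0$, divides $w_{\rm ridge}$ by $r$. This changes neither the hypotheses nor the conclusions of the theorems. **We therefore assume that $\Lambda=n$.** Then $D_H=(I_k+\Sigma_H)^{-1}$ and $D_T=I_{p-k}$. Since $A\succeq A_k$, the hypotheses of Theorem 1 give
$$\|A_k\|\le Ln,\qquad \|A^{-1}\|\le L/n,\qquad \lambda_{k+1}<1/c,\qquad \sum_{i>k}\lambda_i^2<n.\tag{3}$$
The diagonal entries of $D\Sigma$ are at most $1\wedge\lambda_1$, and $n\Diamond^2\le\|D\Sigma\|N$. Hence
$$V\le2,\qquad \Delta V\le3/n,\qquad n\Diamond^2\le\big(1\wedge\sqrt{n\Delta V}\big)N.\tag{4}$$

The proof uses the following objects, none of which depends on the labels:
$$R:=Q^\top A^{-1},\qquad G:=\Sigma^{1/2}R,\qquad g:=A^{-1}Q\mu,\qquad v:=\mu-Q^\top g,\qquad m:=\mu^\top v.$$
We center the label noise by setting
$$\rho:=1-2\eta,\qquad \delta:=\hat y/\rho-y,\qquad w:=w_{\rm ridge}/\rho.$$
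Thus $\mathbb E[\delta\mid y]=0$, and $w$ is the ridge solution for the labels $y+\delta$.

Lemma 3 writes $w$ as a combination of $R\delta$, $Ry$ and $v$. Lemma 4 bounds linear images of $y$ and $\delta$. Lemma 5 bounds $G$, $g$, $v$ and $m$. Theorem 1 then follows by the triangle inequality.

## 5 Detailed comparison with the previous proof

We keep the decomposition of the solution used by Tsigler et al. (2025), and our last step of collecting terms is essentially theirs. The simplifications are in the three stages before that step.

**The solution.** Their Appendix A solves a constrained minimization for $\lambda=0$, augments the data for $\lambda>0$, and continues analytically to $\lambda<0$. We eliminate two scalars from the normal equations. This treats all $\lambda$ together and also proves that the solution exists.

**The covariates.** Their Appendices E and F derive six separate estimates from the Sherman–Morrison–Woodbury identity. They also need a perturbation lemma to compare $(\Sigma_H^{-1}+Z_H^\top A_k^{-1}Z_H)^{-1}$ with a diagonal matrix. That inverse never appears here. We guess $A^{-1}Qx$ by a trial vector and bound the residual. The resulting inequality (10) controls $g$ and both norms of $G$, and the bound on $v$ follows from the one on $g$. The same construction determines $m$ up to constants from both sides.

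**The labels.** Their Appendices B and D handle $y^\top A^{-1}\hat y$ by the Hanson–Wright inequality, concentration of the number of flips, and an eigenvalue estimate for a signed trace. After centering, the noise contributes only $y^\top A^{-1}\delta$, which is a mean-zero linear form given $y$. Cauchy–Schwarz reduces the lower bound on $y^\top A^{-1}y$ to an upper bound on a projection of $y$. One upper-tail inequality therefore suffices, and $\eta$ need not be small.

## 6 Conclusions and further directions

Both bounds follow from the normal equations and elementary norm estimates, with no explicit formula for $A^{-1}$. We have not addressed the question, raised by Tsigler et al. (2025), of an upper bound in the presence of label noise.

## Appendix A. Formulas for the solution

Define the scalars
$$s:=y^\top A^{-1}y,\quad s':=y^\top A^{-1}\delta,\quad h:=g^\top y,\quad h':=g^\top\delta,\quad S_0:=(1+h)^2+sm.$$
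The formulas below are those of Tsigler et al. (2025), applied to the labels $y+\delta$. Versions for clean labels go back to Wang and Thrampoulidis (2022) and Cao et al. (2021).

**Lemma 3.** *If $A\succ0$ and $S_0>0$, then $XX^\top+\lambda I_n$ is invertible and*
$$S_0\,\mu^\top w=m(s+s')+(1+h)(h+h'),\tag{5}$$
$$S_0\,w=S_0R\delta+\big[(1+h)(1-h')-ms'\big]Ry+\big[s(1-h')+(1+h)s'\big]v.\tag{6}$$

*Proof.* Suppose that $(XX^\top+\lambda I_n)\alpha=r$. Put $a:=\mu^\top X^\top\alpha$ and $b:=y^\top\alpha$. Then $X^\top\alpha=Q^\top\alpha+b\mu$ and $r=A\alpha+bQ\mu+ay$, so
$$\alpha=A^{-1}(r-ay)-bg,\qquad X^\top\alpha=R(r-ay)+bv.$$
Multiplying the second equation by $\mu^\top$ and the first by $y^\top$ gives
$$\begin{pmatrix}1+h&-m\\ s&1+h\end{pmatrix}\begin{pmatrix}a\\ b\end{pmatrix}=\begin{pmatrix}g^\top r\\ y^\top A^{-1}r\end{pmatrix}.$$
The determinant is $S_0$. For $r=0$ we get $a=b=0$ and then $\alpha=0$, which proves invertibility. For $r=y+\delta$, the right side is $(h+h',\,s+s')^\top$. Cramer's rule gives (5) and shows that the two brackets in (6) equal $S_0(1-a)$ and $S_0b$. ∎

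## Appendix B. Randomness in labels

Say that a random vector $\xi$ has *variance proxy* $\sigma^2$ if $\mathbb Ee^{u^\top\xi}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. The next lemma and its proof are a simplified form of those of Hsu et al. (2012).

**Lemma 4.** *If $\xi$ has variance proxy $\sigma^2$ and $K$ is a fixed matrix, then with probability at least $1-e^{-t^2/2}$,*
$$\|K\xi\|^2\le2\sigma^2\big(\|K\|_F^2+t^2\|K\|^2\big).\tag{7}$$

*Proof.* By scaling, assume $\sigma=\|K\|=1$. Let $\gamma$ be an independent standard Gaussian vector, and let $\kappa_i\le1$ be the singular values of $K$. Then
$$\mathbb Ee^{\|K\xi\|^2/4}=\mathbb Ee^{\gamma^\top K\xi/\sqrt2}\le\mathbb Ee^{\|K^\top\gamma\|^2/4}=\prod_i(1-\kappa_i^2/2)^{-1/2}\le e^{\|K\|_F^2/2}.$$
Apply Markov's inequality. ∎

The vector $y$ has variance proxy $1$, because $\cosh u\le e^{u^2/2}$.

For $\delta$ we use a standard fact: if a random variable $\zeta$ satisfies $\mathbb Ee^{\zeta^2/\sigma^2}\le2$, then $\zeta-\mathbb E\zeta$ has variance proxy at most an absolute constant times $\sigma^2$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). For $\eta>0$,
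$$\mathbb Ee^{\beta_i^2/\sigma_\eta^2}=\frac{3+\eta}2\le2,\qquad \delta_i=-\frac{2y_i}\rho(\beta_i-\eta).$$
So, conditionally on $y$, the vector $\delta$ has variance proxy $C\sigma_\eta^2$. This also holds for $\eta=0$, when $\delta=0$. In all cases $\sigma_\eta<2$.

## Appendix C. Algebraic bounds

**Lemma 5.** *Under the hypotheses of Theorem 1, with $\Lambda=n$,*
$$\|g\|\lesssim\Diamond,\qquad \|G\|_F^2\lesssim V,\qquad \|G\|^2\lesssim\Delta V,\qquad \|v\|_\Sigma\lesssim\sqrt n\,\Diamond,\qquad m\asymp N.$$

*Proof.* For $z\in\mathbb R^k$, let $u_z:=Z_H(Z_H^\top Z_H)^{-1}z$ be the shortest solution of $Z_H^\top u=z$. By (B1),
$$n\|u_z\|^2\asymp\|z\|^2.\tag{8}$$

*The trial vector.* Given $x\in\mathbb R^p$, take $z:=\Sigma_H^{1/2}D_Hx_H$. Then $x_H=(I_k+\Sigma_H)D_Hx_H=D_Hx_H+Q_H^\top u_z$. Multiplying by $Q_H$ gives $Q_Hx_H=Z_Hz+(A-A_k)u_z$, and therefore
$$A^{-1}Qx=u_z+A^{-1}\big(Z_Hz-A_ku_z+Q_Tx_T\big).\tag{9}$$
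By (3), (8) and (B1), it follows that
$$\|A^{-1}Qx\|^2\lesssim\frac{\|D_Hx_H\|_\Sigma^2}n+\frac{\|Q_Tx_T\|^2}{n^2}\qquad\text{for all }x\in\mathbb R^p.\tag{10}$$

*Bounds on $g$ and $G$.* Taking $x=\mu$ and using (B2) gives $\|g\|\lesssim\Diamond$. Replacing $x$ by $\Sigma^{1/2}x$ gives
$$\|G^\top x\|^2\lesssim n^{-1}\|D_H\Sigma_Hx_H\|^2+n^{-2}\|Z_T\Sigma_Tx_T\|^2.$$
Sum this over the coordinate vectors and use (B3) to get $\|G\|_F^2\lesssim V$. Maximize it over unit vectors and use (B4) and $\|D\Sigma\|\le1\wedge\lambda_1$ to get $\|G\|^2\lesssim\Delta V$.

*Bound on $v$.* The equation $Ag=Q\mu$ says that $Q_Hv_H=A_kg-Q_T\mu_T$. Also $\|\mu_T\|_\Sigma\le\sqrt n\,\Diamond$. Hence (B1), (B2), (B4) and (3) give
$$\|v_H\|_\Sigma\lesssim\frac{\|A_kg\|+\|Q_T\mu_T\|}{\sqrt n}\lesssim\sqrt n\,\Diamond,\qquad \|v_T\|_\Sigma\le\|\mu_T\|_\Sigma+\|Z_T\Sigma_T\|\,\|g\|\lesssim\sqrt n\,\Diamond.$$

*Bounds on $m$.* Since $A\succ0$, the number $m=\|\mu\|^2-\mu^\top Q^\top A^{-1}Q\mu$ is the minimum over $u\in\mathbb R^n$ of
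$$\|\mu\|^2-2u^\top Q\mu+u^\top Au=\|\mu_H-Q_H^\top u\|^2+\big(u^\top A_ku+\|\mu_T\|^2-2u^\top Q_T\mu_T\big).$$
By (B2) and $\lambda_{k+1}<1/c$, we have $2|u^\top Q_T\mu_T|\le\sqrt{c_B/c}\,(n\|u\|^2+\|\mu_T\|^2)$. For large $c$, the expression in parentheses is thus $\asymp n\|u\|^2+\|\mu_T\|^2$. Minimize first over $u$ with $Z_H^\top u=z$, using (8), and then over each coordinate of $z$:
$$m\asymp\min_{z\in\mathbb R^k}\Big(\|\mu_H-\Sigma_H^{1/2}z\|^2+\|z\|^2\Big)+\|\mu_T\|^2=\sum_{i\le k}\frac{\mu_i^2}{1+\lambda_i}+\|\mu_T\|^2=N.\qquad∎$$

## Appendix D. Proof of the main lower bound

We may assume $t\ge1$, since otherwise $ce^{-t^2/2}\ge1$. If $\mu\ne0$, then $s>0$ and $m\asymp N>0$. If $\mu=0$, then $S_0=1$. In both cases $S_0>0$, so Lemma 3 applies.

Write $\sigma:=\sigma_\eta$, $\theta:=t\Diamond$ and $W:=\sqrt{V+t^2\Delta V}$. From (4) and $t<\sqrt n/c$,
$$\theta^2\le N/c^2,\qquad \theta W\lesssim\sqrt n\,\Diamond,\qquad \theta\sqrt n\,\Diamond\le NW.\tag{11}$$

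**The event.** Let $\Pi$ be the orthogonal projection onto the column space of $Z_H$. Apply Lemma 4 to $y$ with $K=g^\top,\,G,\,\Pi$. Conditionally on $y$, apply it to $\delta$ with $K=g^\top,\,G,\,y^\top A^{-1}$. By Lemma 5 and $\|A^{-1}y\|\le L/\sqrt n$, with probability at least $1-6e^{-t^2/2}$,
$$\begin{aligned}|h|&\lesssim\theta,&\qquad\|Ry\|_\Sigma&\lesssim W,&\qquad\|\Pi y\|^2&\le2(k+t^2)\le n/2,\\ |h'|&\lesssim\sigma\theta,&\|R\delta\|_\Sigma&\lesssim\sigma W,&|s'|&\lesssim\sigma t/\sqrt n\le\sigma/c.\end{aligned}$$

On this event $s\asymp1$. Indeed, $s\le L$ by (3). The vector $y_0:=y-\Pi y$ satisfies $Q_H^\top y_0=0$ and $\|y_0\|^2\ge n/2$, so Cauchy–Schwarz gives
$$s\ge\frac{(y^\top y_0)^2}{y_0^\top Ay_0}=\frac{\|y_0\|^4}{y_0^\top A_ky_0}\ge\frac1{2L}.$$

**Numerator.** For large $c$ we have $s+s'\ge1/(4L)$. By (5), Lemma 5 and (11),
$$S_0\,\mu^\top w\ge N/C-C\theta-C\theta^2\ge N/(2C)-C\theta.$$

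**Denominator.** Since $\theta^2\le N$ and $\sigma<2$, the three coefficients in (6) are, in absolute value, at most constant multiples of $1+N$, $1+\theta+\sigma N$ and $1+\sigma\theta$. By Lemma 5 and (11),
$$S_0\|w\|_\Sigma\lesssim(1+N)\sigma W+(1+\theta+\sigma N)W+(1+\sigma\theta)\sqrt n\,\Diamond\lesssim(1+\sigma N)W+\sqrt n\,\Diamond.$$

These are (1) and (2) with $S:=S_0/\rho$. Dividing one by the other gives the bound on the ratio, which completes the proof of Theorem 1. ∎

## Appendix E. Proof of the main upper bound

We may assume $n\ge c$, since otherwise $q=0$.

### E.1 Randomness in covariates

We use the following consequence of Vershynin (2018, Theorem 4.6.1). There is $C=C(\sigma_x)$ such that, for any fixed subspace $E\subset\mathbb R^p$ of dimension at most $n/C$, with probability at least $1-2e^{-n/C}$,
$$\tfrac12\sqrt n\,\|z\|\le\|Zz\|\le2\sqrt n\,\|z\|\qquad\text{for all }z\in E.$$
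Let $\mathscr C(x)$ be this event for $E=\operatorname{span}(e_1,\dots,e_k,\Sigma^{1/2}x)$.

The event $\mathscr C(\mu)$ implies (B1) and (B2) with $c_B=4$. The rows of $Z$ are independent, so the vector of all entries of $Z$ has variance proxy $C$, as does $Z^\top u$ for each unit vector $u$. Lemma 4, applied to the map $Z\mapsto Z_T\Sigma_T$ with $t^2=n$, gives (B3). Applied to $\Sigma_TZ_T^\top u$ with $t^2=6n$, for all $u$ in a $1/2$-net of the unit sphere with at most $5^n$ points, it gives (B4). Thus, for some $c_B=c_B(\sigma_x)$, the event $\mathscr B_k(c_B)\cap\mathscr C(\mu)$ fails with probability at most $Ce^{-n/C}$.

Next we use an averaging argument of Bartlett et al. (2020, Lemma 9). Put $V_i:=(D\Sigma)_{ii}^2/n$, so that $\sum_iV_i=V$. By Markov's inequality, with probability at least $1-4e^{-n/C}$,
$$\sum_{i:\ \mathscr C(e_i)\text{ fails}}V_i\le V/2.\tag{12}$$
From now on, fix $Z$ in $\mathscr A_k(L)\cap\mathscr B_k(c_B)\cap\mathscr C(\mu)$ satisfying (12). The set of such $Z$ has probability at least $q$.

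### E.2 Reversing the algebraic bounds

We claim that
$$\|g\|\gtrsim\Diamond,\qquad \|G\|_F^2\gtrsim V,\qquad \|v\|_\Sigma\gtrsim\sqrt n\,\Diamond.\tag{13}$$
Suppose that $\mathscr C(x)$ holds. Put $u:=A^{-1}Qx$ and $x':=(x_H-Q_H^\top u,\ x_T)$. Then $Qx'=A_ku$ and $\Sigma^{1/2}x'\in E$, so $\|x'\|_\Sigma\asymp\sqrt n\,\|u\|$. Since $D\preceq I$ and $D\Sigma\preceq I$,
$$\|Dx\|_\Sigma\le\|x'\|_\Sigma+\|Z_H^\top u\|\lesssim\sqrt n\,\|A^{-1}Qx\|.$$

For $x=\mu$, this is the first claim. For $x=e_i$, it gives $\|G^\top e_i\|^2=\lambda_i\|A^{-1}Qe_i\|^2\gtrsim V_i$, and (12) yields the second claim.

Finally, $v=\mu'-(0,Q_T^\top g)$. By (B4) and the hypothesis on $\Lambda$, we have $\|Z_T\Sigma_T\|\lesssim\sqrt n/c$. For large $c$, therefore,
$$\|v\|_\Sigma\ge\|\mu'\|_\Sigma-\|Z_T\Sigma_T\|\,\|g\|\gtrsim\sqrt n\,\|g\|\gtrsim\sqrt n\,\Diamond.$$

### E.3 The ratio

For any matrix $K$, expanding the square gives $\mathbb E\|Ky\|^4\le3\|K\|_F^4$. By the Paley–Zygmund inequality, $\|Ky\|^2\ge\|K\|_F^2/2$ with probability at least $1/12$.

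Let $\mathscr E_K$ be the event that this holds and that $y$ satisfies (7), with $\sigma=1$ and $t=3$, for each of $g^\top$, $G$ and $\Pi$. Its probability is at least $1/12-3e^{-9/2}>1/24$. On it, as in Appendix D,
$$|h|\lesssim\Diamond,\qquad \|Ry\|_\Sigma\lesssim1,\qquad s\asymp1.$$
Following Tsigler et al. (2025), we pair $y$ with $-y$. The event $\mathscr E_K$ is invariant under this change. A property that holds for at least one member of each pair in $\mathscr E_K$ therefore has probability at least $1/48$.

Here $\delta=0$ and $w=w_{\rm ridge}$. Since $h^2\lesssim\Diamond^2\le N$, formulas (5) and (6) give
$$S_0\,\mu^\top w=h+h^2+ms\le h+CN,\qquad S_0\,w=Ry+(hRy+sv).\tag{14}$$

On $\mathscr E_{g^\top}$ we have $|h|\gtrsim\Diamond$ by (13), and $h$ is odd in $y$. So there is a constant $C_0$ such that, if $N<\Diamond/C_0$, one member of each pair has $\mu^\top w<0$. With $c\ge C_0$, this proves part 1. It also proves part 2 when $N<\Diamond/C_0$.

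If $N\ge\Diamond/C_0$, work on $\mathscr E_G$. There (14) gives $S_0\,\mu^\top w\lesssim N$. Moreover, $\|Ry\|_\Sigma^2\gtrsim V$ by (13), and since $n\ge c$,
$$\|hRy+sv\|_\Sigma\ge\sqrt n\,\Diamond/C-C\Diamond\gtrsim\sqrt n\,\Diamond.$$
The vector $Ry$ is odd in $y$, while $hRy+sv$ is even. For one member of each pair their $\Sigma$-inner product is nonnegative, and for that member
$$S_0^2\|w\|_\Sigma^2\gtrsim V+n\Diamond^2.$$
Dividing the two bounds and averaging over $Z$ proves part 2. ∎
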